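\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Sequence recall in an oscillator neural network\\ with rearranged native frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the native frequencies of a network of $N$ phase oscillators can decide the order in which its memories are recalled. The couplings are fixed and are given by the Hebb rule with $p\ge3$ random binary patterns. A symmetric list of frequencies is prescribed, and only its assignment to the neurons is free. The width of the list is assumed to be comparable to its mean absolute deviation, and to lie between constant multiples of $p^{5/4}N^{-3/4}$ and $p^{-1/4}$. This allows $p$ of order $\sqrt N$. We prove that, with probability close to one, every cyclic order of the patterns is realized by some assignment. Started from a cue made of two consecutive patterns, the network runs through the cycle forever, in either direction, and recalls each pattern without a wrong bit. For fixed $p$, large $N$ and weak generic frequencies we prove a selection rule that leaves each pattern at most two successors. At sufficiently small extensive loading, a cycle of fixed length is recalled approximately for any prescribed finite number of steps.
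\end{abstract}

\section{Introduction}

In an associative memory of the Hopfield type~\cite{hopf}, symmetric couplings drive the network to one stored pattern and keep it there. Models that recall several patterns in a definite order contain an additional ingredient. Asymmetric couplings, with or without delays, are the classical choice~\cite{sk,dcs,long}, and they can store very long sequences. Other models use synaptic depression~\cite{latch} or a slow modulation of the interactions~\cite{herron}. For phase oscillators, Guo and Pasqualetti~\cite{guo} have recently obtained a programmable order of recall by adding two slower layers that switch the coupling weights.

An oscillator network~\cite{kura} has a second set of parameters besides its couplings, namely the native frequencies of the neurons. Yamana, Shiino and Yoshioka~\cite{ysy} analyzed the Hebbian network with binary patterns~\cite{aoni} under a symmetric frequency distribution, and related models were treated in Refs.~\cite{ako,ys}. In these works the frequencies are independent of the patterns, and they enter the theory only through their distribution. Ref.~\cite{ysy} ends with a discussion of switching between patterns in time, in connection with segmentation, and expects that its study will call for sparse patterns and inhibitory couplings. This suggests a question about the unmodified model. Keep the couplings and the frequency distribution, and choose only which neuron receives which frequency. Can the network then be made to recall its patterns in a prescribed order?

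The closest earlier result is due to H\"olzel and Krischer~\cite{hk}. They showed that, for identical oscillators and orthogonal binary patterns, the memories belong to a single degenerate attractor, in which lines of equilibria join each pattern to every other. They also noted that small perturbations, including frequency inaccuracies, therefore cause switching between patterns. The degeneracy has been treated as a defect, to be removed by higher harmonics or by a different architecture~\cite{nlh,heger}. Our construction uses these lines of equilibria. What has to be determined is the line along which the network leaves a pattern, where all of them meet and the linearized dynamics gives no information.

In the present paper we derive the equation that governs this choice, with error bounds uniform in the number of patterns, and answer the question affirmatively for weak frequency spreads. In the range of widths given in Theorem~\ref{main}, one Hebbian matrix with up to order $\sqrt N$ random patterns supports every cyclic order of recall, for all time and in both directions. To our knowledge, programmable sequence recall has not been obtained before in this model, even for three patterns. Theorem~\ref{rule} limits what weak generic frequencies can do for a fixed number of patterns, and a corollary of Theorem~\ref{main} treats finitely many steps at small extensive loading.

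\section{Analysis of the model}

We study the equations
\begin{equation}
\dot\phi_i=\omega_i-\sum_{j=1}^N J_{ij}\sin(\phi_i-\phi_j),\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu ,
\label{model}
\end{equation}
where $p\ge3$ and the $\xi_i^\mu$ are independent uniform signs. Products and functions of vectors in $\mathbb C^N$ are taken componentwise. We write $\av f=N^{-1}\sum_if_i$, $(f,g)=\av{\bar fg}$, $\|f\|_q=\av{|f|^q}^{1/q}$ and $\|f\|=\|f\|_2$. Vectors indexed by patterns carry the Euclidean norm $|\cdot|$, and $e_\mu$ are the unit vectors. With $x=e^{i\phi}$, the overlaps are $m^\mu=\av{\xi^\mu x}$ and the local field is $h=Jx$, so that $\dot\phi=\omega+\Im(\bar xJx)$.

Fix an accuracy $0<\delta<1/10$. A solution \emph{recalls} $\xi^\mu$ at a given time if $|m^\mu|\ge1-\delta$ and, for some real $\beta$,
\[
\xi_i^\mu\cos(\phi_i-\beta)>0\qquad\text{for every } i .
\]
It has the \emph{itinerary} $\mu_0,\mu_1,\dots$, with consecutive terms distinct, if there are times $0=t_0<t_1<\cdots$ with the following properties. It recalls $\xi^{\mu_k}$ at $t_k$ for each $k\ge1$. On $[t_k,t_{k+1}]$ the vector $(|m^1|,\dots,|m^p|)$ stays within distance $\delta$ of $\cos\theta\,e_{\mu_k}+\sin\theta\,e_{\mu_{k+1}}$, for some nondecreasing $\theta(t)\in[0,\pi/2]$. Either $t_k\to\infty$, or the sequence is finite and its last pattern is recalled at all later times.

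A symmetric list of frequencies, seen in a rotating frame, consists of pairs $\pm\Omega_j$ with $\Omega_j\ge0$ and $1\le j\le\lfloor N/2\rfloor$, together with one zero if $N$ is odd. We call $\omega_*=\max_j\Omega_j$ its width and assume that
\begin{equation}
\frac2N\sum_j\Omega_j\ge\kappa\,\omega_*
\label{list}
\end{equation}
for a fixed $\kappa\in(0,1]$. The main example of Ref.~\cite{ysy} has a fraction $C_0<1$ of the frequencies at $0$ and the rest at $\pm\omega_1$. There $\omega_*=\omega_1$ and $\kappa=1-C_0$.

\begin{theorem}\label{main}
There are $c_1,C_1>0$, depending only on $\kappa$ and $\delta$, with the following property. Let a symmetric list satisfy \eqref{list} and
\begin{equation}
C_1\,p^{5/4}N^{-3/4}\le\omega_*\le c_1\,p^{-1/4}.
\label{window}
\end{equation}
With probability at least $1-\delta$ over the patterns, for every family of disjoint cycles of length at least three in $\{1,\dots,p\}$, the list can be assigned to the neurons so that the following holds. Whenever $\mu_0$ and $\mu_1$ are neighbors on one of the cycles, the solution with
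\begin{equation}
x(0)=(\xi^{\mu_0}+i\xi^{\mu_1})/\sqrt2
\label{cue}
\end{equation}
has the infinite itinerary that goes around this cycle in the direction from $\mu_0$ to $\mu_1$. Moreover $|h_i(t)|\ge1-\delta$ for all $i$ and $t$, and
\[
|t_{k+1}-t_k-T|\le\delta T\quad(k\ge1),\qquad T=\frac{10\pi\sqrt p}{\kappa\,\omega_*}.
\]
The same is true for all initial states in a neighborhood of \eqref{cue}.
\end{theorem}

The range \eqref{window} is nonempty when $p\le(c_1/C_1)^{2/3}\sqrt N$. A single cycle may contain all $p$ patterns.

The network will move along the \emph{arcs}
\[
x=e^{i\beta}(\cos\theta\,\xi^\mu+i\sin\theta\,\xi^\nu),\qquad 0\le\theta\le\pi/2,
\]
which are the lines of equilibria of Ref.~\cite{hk}. To leading order the frequencies act only through the symmetric matrix
\[
G_{\mu\nu}=\av{\omega\,\xi^\mu\xi^\nu}.
\]
We first analyze the motion along an arc and near its ends under deterministic conditions. We then specialize to cycles, and verify the conditions for random patterns.

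\paragraph{Deterministic conditions.}
Put $\Xi v=\sum_\mu v_\mu\xi^\mu$ and $(\Xi^*f)_\mu=\av{\xi^\mu f}$, so that $J=\Xi\Xi^*$. Let $W$ be a real symmetric $p\times p$ matrix with zero diagonal, and let $\eps,\ell>0$. We assume:
\begin{itemize}
\item[(H1)] $\av\omega=0$, $\|\omega\|_\infty\le\eps\ell$, $\ell\le\eps$ and $\sqrt p\,\ell^2\le\eps$.
\item[(H2)] $\Xi^*\Xi-I$ has operator norm at most $\eps\ell^2$.
\item[(H3)] For every real unit vector $v$, the vector $Y=\Xi v$ satisfies
\[
\Big|\av{Y^4}-3+2\sum_\mu v_\mu^4\Big|\le\eps,\qquad \|Y1_{\{|Y|>\eps/\ell\}}\|_4\le\eps .
\]
\item[(H4)] Every row of $G-\ell^3W$ has norm at most $\eps\ell^3$.
\end{itemize}
The parameters are chosen in the following order. First $\eta$ is small and $R=\eta^{-2}$. Then $M\ge R+2$ is large. Finally $\eps$ is small. Constants $c,C$ may depend on $W$, and $C_M$ also on $M$. In Lemmas~\ref{arc} and~\ref{junction} they depend on $W$ only through its largest row norm and the smallest modulus of a nonzero entry. In particular they do not depend on $p$ when $W$ is the adjacency matrix of disjoint cycles. The symbol $O_q(a)$ denotes a vector with $\|\cdot\|_q\le Ca$.

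Let $P$ be the orthogonal projection onto the span of the patterns. By (H2), the operator $E=J-P$ has norm at most $\eps\ell^2$, and its range lies in that span. By (H3), $\|\Xi v\|_4\le2|v|$ for real $v$. Together with (H2), duality and the Cauchy--Schwarz inequality, this gives
\begin{equation}
\|Pf\|_4\le C\|Pf\|,\qquad \|Pf\|_\infty\le C\sqrt p\,\|Pf\|,\qquad |\Xi^*f|\le C\|f\|_{4/3}.
\label{span}
\end{equation}
Polarizing (H3), we have for real unit vectors $v^1,\dots,v^4$
\begin{equation}
\begin{split}
\Big\langle\prod_{j=1}^4\Xi v^j\Big\rangle={}&(v^1\!\cdot v^2)(v^3\!\cdot v^4)+(v^1\!\cdot v^3)(v^2\!\cdot v^4)+(v^1\!\cdot v^4)(v^2\!\cdot v^3)\\
&-2\sum_\mu v^1_\mu v^2_\mu v^3_\mu v^4_\mu+O(\eps).
\end{split}
\label{four}
\end{equation}

\paragraph{Equations near an arc.}
Multiplying $x$ and all patterns by $\xi^\mu$ changes neither the form of \eqref{model} nor the conditions. In this gauge $\xi^\mu=1$. Put $s=\xi^\nu$ and
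\[
\phi=\beta+\theta s+u,\qquad z=e^{i\theta s},\qquad \rho=\sin\theta\cos\theta,\qquad S=\sin u,\qquad V=1-\cos u .
\]
The common factor $e^{i\beta}$ cancels from the force, so we write $x=ze^{iu}$. We have $\bar zP(zf)=Af+iBf$, where
\[
Af=\cos^2\theta\,Pf+\sin^2\theta\,sP(sf),\qquad Bf=\rho\,[P(sf)-sPf].
\]
The operator $A$ is symmetric and fixes $1$ and $s$. The operator $B$ is antisymmetric and annihilates both. Hence, exactly,
\begin{align}
H:=\bar zJx&=1-AV-BS+i(AS-BV)+\bar zEx,\label{field}\\
\dot\phi&=\omega-S+AS+F+\zeta,\label{exact}
\end{align}
where
\[
F=S\,AV-V\,AS+S\,BS-(1-V)\,BV,\qquad \zeta=\Im(\bar xEx).
\]
Since $\bar xEx-\bar zEz=(\bar x-\bar z)Ez+\bar xE(x-z)$, the bounds \eqref{span} give
\begin{equation}
\zeta=\rho\,(Es-sE1)+O_2(\eps\ell^2\|u\|_4).
\label{cross}
\end{equation}

Equation \eqref{field} also controls the individual phases. Suppose that
\begin{equation}
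\|u\|_4\le6M\ell,\qquad \rho\,(\|PS\|+\|P(sS)\|)\le C\ell^2,\qquad|\dot\beta|+|\dot\theta|\le C\ell^3 .
\label{apriori}
\end{equation}
Then \eqref{span} and (H1) give $\|\Re H-1\|_\infty\le C_M\eps$ and $\|\Im H\|_\infty\le C_M\eps/\ell$. Moreover
\[
\dot u=-\sin u\,\Re H+\cos u\,\Im H+O_\infty(\eps).
\]
If $|u_i|\in[\pi/2-2M\ell,\pi/2]$, then $0\le\cos u_i\le2M\ell$, so $|u_i|$ decreases at rate at least $1/2$. Thus, if $\|u(0)\|_\infty\le\pi/2$, then as long as \eqref{apriori} holds,
\begin{equation}
\min_i|h_i|\ge1-C_M\eps,\qquad\|u\|_\infty\le\frac\pi2,\qquad\text{and}\quad\|u\|_\infty\le\frac\pi2-2M\ell\ \text{ for } t\ge1 .
\label{sup}
\end{equation}

\begin{lemma}[Motion along an arc]\label{arc}
Assume {\rm(H1)--(H4)} and $W_{\mu\nu}>0$. Determine $\beta$ and $\theta$ by requiring $u\perp1,s$. Suppose that at $t=0$
\begin{equation}
R\ell\le\theta\le\pi/3,\qquad\|u\|_\infty\le\pi/2,\qquad\|u\|_4\le\eta\ell^2/\theta .
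\label{start}
\end{equation}
Then, until $\theta$ reaches $\pi/2-R\ell$, we have \eqref{sup}, $\|u\|_4\le\eta\ell$, and
\begin{equation}
\dot\theta=\ell^3\,(W_{\mu\nu}+O(\eta))>0 .
\label{speed}
\end{equation}
\end{lemma}

\begin{proof}
We first bound the restoring force from below. Let $f\perp1,s$ be real, and put $f_1=Pf$ and $f_2=P(sf)$. Both are orthogonal to $1$ and $s$. By (H2), the coefficients of $\xi^\mu$ and $\xi^\nu$ in $f_j$ are $O(\eps\|f_j\|)$. Thus \eqref{four} gives $(f_1,sf_2)=\av{\xi^\mu\xi^\nu f_1f_2}=O(\eps\|f_1\|\|f_2\|)$. From $\|f_1\|^2+\|f_2\|^2=(f,f_1+sf_2)$ we obtain $\|f_1\|^2+\|f_2\|^2\le\frac32\|f\|^2$. Since $\cos^2\theta$ and $\sin^2\theta$ are at least $\rho^2$,
\begin{equation}
(f,(1-A)f)\ge\rho^2\big(2\|f\|^2-\|f_1\|^2-\|f_2\|^2\big)\ge\tfrac12\rho^2\|f\|^2 .
\label{gap}
\end{equation}

Each phase is displaced from the arc by about its own frequency. To subtract this displacement, put
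\[
\tilde\omega=(1-e^{-t})\omega,\qquad\psi=\arcsin\tilde\omega,\qquad D=S-\tilde\omega,\qquad
\Lambda=\Big\langle\int_\psi^u(\sin v-\tilde\omega)\,dv\Big\rangle .
\]
For $\|u\|_\infty\le\pi/2$, the ratios $D_i/(u_i-\psi_i)$ and $\Lambda/\|D\|^2$ lie between positive absolute constants. Let $r=\eta\ell^2/\rho$. On the part of the arc under consideration $\rho\ge R\ell/2$, so that
\begin{equation}
\ell^3\le r\le2\eta^3\ell,\qquad \ell^3\le2\eta^2\ell^2\rho=2\eta\rho^2r .
\label{scales}
\end{equation}
We show that the inequalities
\begin{equation}
\|u\|_\infty\le\pi/2,\qquad\|u\|_4\le\eta\ell,\qquad\Lambda\le r^2
\label{tube}
\end{equation}
persist. They hold at $t=0$ by \eqref{start}. It suffices to prove that, when all three hold, the flow points strictly inward at any of them that is an equality.

Assume \eqref{tube}. By (H4), $\|P\omega\|+\|P(s\omega)\|\le C\ell^3$. Also $\|D\|\le Cr$, so $\|PS\|+\|P(sS)\|\le Cr$. With \eqref{span} this yields
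\begin{equation}
\begin{gathered}
\|S\|_4+\|D\|_4\le C\eta\ell,\qquad\|V\|+\|AV\|_4\le C\eta^2\ell^2,\qquad\|BV\|_4\le C\eta^2\ell^2\rho,\\
\|AS\|_4\le Cr,\qquad\|BS\|_4\le C\rho r=C\eta\ell^2 .
\end{gathered}
\label{norms}
\end{equation}
Symmetry of $J$ gives $\av{\dot\phi}=0$. Hence $\dot\beta=-\av s\dot\theta$, and by \eqref{exact}
\[
(1-\av s^2)\,\dot\theta=(s,\dot\phi)=G_{\mu\nu}+(s,F)+(s,\zeta).
\]
Here $(s,BV)=0$, and the other terms of $(s,F)$ are $O(\eta\ell^3)$ by \eqref{norms}. For every pattern,
\[
0\le(\xi^\lambda,E\xi^\lambda)=\sum_{\gamma\ne\lambda}\av{\xi^\gamma\xi^\lambda}^2\le\eps^2\ell^4,
\]
so \eqref{cross} gives $(s,\zeta)=O(\eps\ell^3)$. This proves \eqref{speed}. All of \eqref{apriori} now holds, which takes care of the first inequality in \eqref{tube}.

For the second, \eqref{field} and \eqref{norms} give $\dot u=-\sin u+O_4(r+\eps\ell)$. Therefore
\[
\frac d{dt}\|u\|_4\le-\frac2\pi\|u\|_4+C(\eta^3+\eps)\ell ,
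\]
which is negative when $\|u\|_4=\eta\ell$.

For the third, use $\dot{\tilde\omega}=\omega-\tilde\omega$ in \eqref{exact} to obtain
\[
\dot\Lambda=-(D,(1-A)D)+(\dot{\tilde\omega},D-u+\psi)+(D,A\tilde\omega-\dot\beta-\dot\theta s)+(D,F)+(D,\zeta).
\]
The projection of $D$ onto $1$ and $s$ equals that of $S-u-\tilde\omega$, and is $O_2(\ell^3)$. By \eqref{gap}, the first term is at most $-c\rho^2\Lambda+C\ell^6$. The second and third terms are $O(\ell^3r)$; for the second, use $|D-u+\psi|\le C(u^2+\psi^2)|D|$. By \eqref{norms},
\begin{align*}
|(D,F)|&\le\|D\|\,\|S\|_4\,(\|AV\|_4+\|BS\|_4)+\|D\|_4\|V\|\,\|AS\|_4+\|D\|\,\|BV\|\\
&\le Cr\,(\ell^3+\eta^2\ell^2\rho).
\end{align*}
The same bound holds for $(D,\zeta)$, by \eqref{cross} and $\eps\le\eta^2$. Using \eqref{scales} and \eqref{speed}, we conclude that
\[
\dot\Lambda\le-c\rho^2\Lambda+C\eta\rho^2r^2,\qquad
\Big|\frac{d}{dt}r^2\Big|\le\frac{C\ell^3r^2}\rho\le C\eta^6\rho^2r^2 .
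\]
For small $\eta$, the difference $\Lambda-r^2$ is thus strictly decreasing whenever it vanishes.
\end{proof}

\paragraph{Equations near a pattern.}
The restoring force \eqref{gap} vanishes at the ends of an arc. Within a distance of order $\ell$ from a pattern, the amplitudes of all the other patterns are slow variables.

\begin{lemma}[Motion near a pattern]\label{junction}
Assume {\rm(H1)--(H4)}. In the gauge $\xi^\nu=1$, write $\phi=\beta+u$ with $\av u=0$, and put
\[
y=\Xi^*u/\ell,\qquad w=u-\ell\,\Xi y,\qquad\tau=\ell^2t,\qquad\eps_t=\eps+e^{-t/2},
\]
so that $y_\nu=0$. Suppose that $\|u\|_\infty\le\pi/2$ and $\|u\|_4\le M\ell$ at $t=0$. As long as $|y|\le M$, we have \eqref{sup}, $\|u\|_4\le6M\ell$, $\|w\|_4\le C_M\ell\eps_t$, and
\begin{equation}
\Big|\frac{dy}{d\tau}-\Phi(y)\Big|\le C_M\eps_t,\qquad
\Phi_\lambda(y)=W_{\nu\lambda}-y_\lambda\,(|y|^2-y_\lambda^2).
\label{reduced}
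\end{equation}
\end{lemma}

\begin{proof}
In this proof the implied constants may depend on $M$. Put $Y=\Xi y$, so that $\ell Y=Ju$. Initially $\|w\|_4\le3M\ell$. Consider the maximal interval on which $|y|\le M$ and $\|w\|_4\le4M\ell$. There $\|u\|_4\le6M\ell$. We use \eqref{exact} with $\theta=0$, $A=P$ and $B=0$. Since $\beta$ is constant, \eqref{apriori} holds, and so does \eqref{sup}. Applying $\Xi^*$, which annihilates the range of $1-P$, and using \eqref{cross}, we get
\begin{equation}
\ell\dot y=G_{\nu\,\cdot}+\Xi^*(S\,PV-V\,PS)+O(\eps\ell^3).
\label{slow}
\end{equation}
In particular $\ell\dot y=O(\ell^3)$, by \eqref{span}.

Next, $PS=\ell Y-Eu+P(S-u)=\ell Y+O_4(\ell^2)$. With $\chi=(\sin u)/u\in[2/\pi,1]$, Eq.~\eqref{exact} becomes
\[
\dot w=-\sin u+\ell Y\cos u+O_4(\eps\ell)=-\chi w+(\cos u-\chi)\,\ell Y+O_4(\eps\ell).
\]
We have $|\cos u-\chi|\le|u|$. Splitting the sites according to whether $|Y_i|\le|y|\eps/\ell$, and using the second part of (H3), we find
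\[
\|u\,\ell Y\|_4\le M\eps\|u\|_4+\tfrac\pi2M\eps\ell=O(\eps\ell).
\]
Variation of constants gives $\|w\|_4\le3M\ell e^{-2t/\pi}+O(\eps\ell)$. This proves the bound on $w$, and shows that $\|w\|_4$ cannot reach $4M\ell$.

Since $u^2=u\,\ell Y+uw$, we also have $\|u^2\|_4=O(\ell\eps_t)$. The inequalities $|S-u|\le u^2$ and $|V-u^2/2|\le|u|^3$ then give
\[
S=\ell Y+O_4(\ell\eps_t),\qquad V=\tfrac12\ell^2Y^2+O_2(\ell^2\eps_t).
\]
By \eqref{span} and H\"older's inequality, the middle term of \eqref{slow} equals
\[
\tfrac12\ell^3\,\Xi^*\big(Y\,P(Y^2)-Y^3\big)+O(\ell^3\eps_t).
\]
Apply \eqref{four} with one factor $\xi^\nu=1$. Since $y_\nu=0$, it gives $P(Y^2)=|y|^2+O_2(\eps)$. It also shows that $\Xi^*(Y^3)$ is within $O(\eps)$, in Euclidean norm, of the vector with components $3y_\lambda|y|^2-2y_\lambda^3$. Substituting these expressions and using (H2) and (H4) proves \eqref{reduced}.
\end{proof}

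The two lemmas are joined as follows, with the clock reset at each change.

\emph{Arrival.} At the end of Lemma~\ref{arc} we have $e^{i\theta s}=is\,e^{-iR\ell s}$. In the gauge $\xi^\nu=1$, the new phase deviation is $u-R\ell(s-\av s)$. The arc has taken more than one unit of time, so by \eqref{sup} this deviation satisfies the assumptions of Lemma~\ref{junction}. Its initial amplitudes obey
\begin{equation}
|y(0)+Re_\mu|\le1 .
\label{arrive}
\end{equation}
At every time $t\ge1$ covered by Lemma~\ref{junction} the network recalls $\xi^\nu$, because $\|u\|_\infty<\pi/2$ and $|m^\nu|\ge1-\|u\|^2/2$.

\emph{Departure.} Suppose that, at some time $\tau\ge1$ covered by Lemma~\ref{junction},
\begin{equation}
y_\lambda\ge R+1,\qquad y_\lambda\,|y-y_\lambda e_\lambda|\le\eta^2 .
\label{depart}
\end{equation}
At such a time $\eps_t\le2\eps$. Hence $u=\ell y_\lambda\xi^\lambda+f$ with $\|f\|_4\le3\ell\eta^2/y_\lambda$. The coefficients of the projection of $f$ onto $1$ and $\xi^\lambda$ have moduli summing to at most $2\|f\|\le\ell$. Absorb them into $\beta$ and $\theta$. In the coordinates of the arc from $\nu$ to $\lambda$ we then have
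\[
R\ell\le\theta\le2\ell y_\lambda,\qquad
\|u\|_4\le\frac{9\ell\eta^2}{y_\lambda}\le\frac{\eta\ell^2}\theta,\qquad
\|u\|_\infty\le\frac\pi2-2M\ell+(M+1)\ell .
\]
Thus \eqref{start} holds on the new arc. No error is carried over from one step to the next.

By (H2), the vector of overlaps is $e^{i\beta}(\cos\theta\,e_\mu+i\sin\theta\,e_\nu)+O(\ell)$ during Lemma~\ref{arc}, and is within $C_M\ell$ of $e^{i\beta}e_\nu$ during Lemma~\ref{junction}. A solution that alternates between the two lemmas therefore has an itinerary, with $t_k$ one time unit after the $k$-th arrival.

\paragraph{The case of cycles.}
Let $W$ be the adjacency matrix of a family of disjoint cycles. The network arrives at $\nu$ from one neighbor $\mu$; let $\lambda$ be the other neighbor. The frequencies drive it equally strongly toward $\mu$ and $\lambda$, and the dynamics has no inertia. Nevertheless it always chooses $\lambda$. The reason is that it arrives with $y_\mu<y_\lambda$, and equal driving preserves this order.

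\begin{lemma}[The network does not turn back]\label{turn}
There is $\tau_*\ge1$, depending only on $\eta$, such that every solution of $y'=\Phi(y)$ with \eqref{arrive} satisfies $y_\lambda\ge R+2$ and $y_\lambda|y-y_\lambda e_\lambda|\le\eta^2/2$ at time $\tau_*$.
\end{lemma}

\begin{proof}
Put $a=y_\mu$, $b=y_\lambda$ and $q=|y|^2-a^2-b^2$. Then
\[
a'=1-a(b^2+q),\qquad b'=1-b(a^2+q),\qquad q'\le-2q(a^2+b^2).
\]
In particular $q\le1$ and $|y|\le R+1+2\tau$. We also have
\begin{equation}
(b-a)'=(ab-q)(b-a),\qquad(b^2-a^2)'=2(b-a)-2q\,(b^2-a^2).
\label{order}
\end{equation}
In the rest of the proof, constants depend only on $R$. By the first identity, $b>a$ at all times, and $b-a\ge c$ at $\tau_1=R+2$. Each of $a$ and $b$ increases at rate at least one while it is nonpositive, so $0<a<b$ for $\tau\ge\tau_1$. After that time $b'\ge3/8$ whenever $b\le1/2$. Hence $b\ge1/2$ for $\tau\ge\tau_1+2$, and $q\le Ce^{-\tau/2}$.

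Since $q$ is integrable, the first identity in \eqref{order} gives $b-a\ge c$ for all $\tau\ge\tau_1$, and the second then gives $b^2\ge c(\tau-\tau_1)$. Finally, for $\tau\ge\tau_1$,
\[
(ab)'=a+b-ab\,(a^2+b^2+2q)\le b^2\,(2/b-ab).
\]
It follows that $b\to\infty$, $ab\to0$ and $b^2q\to0$, uniformly in the initial point and in $p$. Since $y_\lambda^2|y-y_\lambda e_\lambda|^2=(ab)^2+b^2q$, this proves the lemma.
\end{proof}

Take $M=R+2+2\tau_*$. On the ball $|y|\le M$, the Lipschitz constant of $\Phi$ is at most $CM^2$, independently of $p$. The error in \eqref{reduced}, integrated over $0\le\tau\le\tau_*$, is at most $C_M(\eps\tau_*+2\ell^2)$. By Gronwall's inequality and Lemma~\ref{turn}, for small $\eps$ the true amplitudes stay in the ball and satisfy \eqref{depart} at $\tau_*$.

The cue \eqref{cue} has $\theta=\pi/4$ and $u=0$, so it satisfies \eqref{start}, as do all nearby states. By induction the solution goes around the cycle forever, with $|h_i|\ge1-C_M\eps$ throughout. By \eqref{speed},
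\[
t_{k+1}-t_k=\tau_*\ell^{-2}+\big(\tfrac\pi2+O(M\ell)\big)\,(1+O(\eta))\,\ell^{-3}\qquad(k\ge1).
\]
We have shown that \emph{there is $\eps>0$, depending only on $\delta$, for which {\rm(H1)--(H4)} imply all the dynamical conclusions of Theorem~\ref{main}, with $T=\pi/(2\ell^3)$.}

\paragraph{Random patterns and the assignment of frequencies.}
We use the following standard facts. A $k\times p$ matrix $X$ of independent uniform signs has operator norm at most $C(\sqrt k+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$. With the same probability $k^{-1}X^{\mathsf T}X-I$ has norm at most $C(\sqrt p+t)/\sqrt k$, provided this number is at most one~\cite[Theorems 4.4.5 and 4.6.1]{ver}. Next, let $Z_j$ be independent random vectors, and let $f_j$ be $L$-Lipschitz functions vanishing at zero. Symmetrization and contraction~\cite[Lemma 6.3 and Theorem 4.12]{lt} give
\begin{equation}
\EE\sup_{|v|\le1}\Big|\sum_j\big[f_j(v\cdot Z_j)-\EE f_j(v\cdot Z_j)\big]\Big|\le4L\Big(\sum_j\EE|Z_j|^2\Big)^{1/2}.
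\label{contr}
\end{equation}
Finally, a polynomial $Q$ of degree two in independent uniform signs satisfies Bonami's inequality $\EE Q^4\le81(\EE Q^2)^2$~\cite[Chapter 9]{od}. By H\"older's inequality, $\EE|Q|\ge(\EE Q^2)^{1/2}/9$.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\eps$ as above and put $\ell^3=\kappa\omega_*/(20\sqrt p)$. The range \eqref{window} implies
\[
\ell\le\frac{c_1^{1/3}}{p^{1/4}},\qquad
\Big(\frac{\omega_*}\ell\Big)^3\le\frac{20c_1^2}\kappa,\qquad
\sqrt{\frac pN}\le\Big(\frac{20}{\kappa C_1}\Big)^{2/3}\ell^2,\qquad
\frac{p^2}N\le\Big(\frac{c_1}{C_1}\Big)^{4/3}.
\]
For small $c_1$ and large $C_1$, condition (H1) therefore holds for every assignment, and (H2) holds with probability at least $1-\delta/4$. We may also assume that $\ell$ and $p^2/N$ are as small as we wish.

To prove (H3), apply the norm bound to every set of $k$ neurons, for every $k$, with $t^2=C_\delta k\log(eN/k)$. A union bound shows that, with probability at least $1-\delta/4$, for all unit $v$ and all $k$, the $k$-th largest value of $Y_i^2$ is at most $C_\delta(p/k+\log(eN/k))$. By (H2), at most $2N/L^2$ sites have $|Y_i|>L$. Summing the squares of these bounds gives, for $L\ge2$,
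\[
\av{Y^41_{\{|Y|>L\}}}\le C_\delta\,(p^2/N+1/L).
\]
The function $\min(Y^4,L^4)$ is $4L^3$-Lipschitz. By \eqref{contr} and Markov's inequality, with probability at least $1-\delta/4$ its average over the sites is within $C_\delta L^3\sqrt{p/N}$ of its expectation, for all unit $v$. This expectation is within $\EE Y_i^6/L^2\le15/L^2$ of $\EE Y_i^4=3-2\sum_\mu v_\mu^4$. Choose $L$ large, then $p^2/N$ small and $\ell\le\eps/L$. This gives (H3).

It remains to achieve (H4) for all families of cycles on one event. We first allow fractional assignments, using the duality argument behind Kashin representations~\cite{lv}, and then round at random. Give the frequencies $\sigma_j\Omega_j$ and $-\sigma_j\Omega_j$ to neurons $2j-1$ and $2j$, where $\sigma_j=\pm1$. Then
\begin{equation}
(G_{\mu\nu})_{\mu<\nu}=\frac1N\sum_j\sigma_j\Omega_jZ_j,\qquad
Z_j=\big(\xi_{2j-1}^\mu\xi_{2j-1}^\nu-\xi_{2j}^\mu\xi_{2j}^\nu\big)_{\mu<\nu}.
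\label{zono}
\end{equation}
As the $\sigma_j$ range over $[-1,1]$, these vectors fill a compact convex set with support function $N^{-1}\sum_j\Omega_j|v\cdot Z_j|$. For unit $v\in\mathbb R^{p(p-1)/2}$ we have $\EE(v\cdot Z_j)^2=2$. By \eqref{list} and Bonami's inequality, the expected support function is at least $\sqrt2\,\kappa\omega_*/18$. Since $\EE|Z_j|^2\le p^2$, Eq.~\eqref{contr} bounds its expected maximal deviation by $3\omega_*p/\sqrt N$. With probability at least $1-\delta/4$, the support function is thus at least $\kappa\omega_*/20$ on the whole unit sphere. The convex set then contains the ball of radius $\kappa\omega_*/20=\ell^3\sqrt p$ about the origin.

Fix patterns for which all four events occur. The adjacency matrix $W$ of any family of disjoint cycles has at most $p$ nonzero entries above the diagonal. Hence there are $\bar\sigma_j\in[-1,1]$ for which \eqref{zono} gives $G=\ell^3W$ exactly. Choose independent signs $\sigma_j$ with means $\bar\sigma_j$. For a unit $v\in\mathbb R^p$ and $Y=\Xi v$,
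\[
\sum_\nu(G-\ell^3W)_{\mu\nu}v_\nu=\frac1N\sum_j(\sigma_j-\bar\sigma_j)\,\Omega_j\big[(\xi^\mu Y)_{2j-1}-(\xi^\mu Y)_{2j}\big].
\]
The squared coefficients of the $\sigma_j-\bar\sigma_j$ sum to at most $4\omega_*^2/N$. By Hoeffding's inequality, the modulus of this sum exceeds $t$ with probability at most $2\exp(-Nt^2/8\omega_*^2)$. Take a union bound over $\mu$ and over a $\frac12$-net of the unit sphere with at most $5^p$ points. It shows that, for some choice of signs, every row of $G-\ell^3W$ has norm at most
\[
C\omega_*\sqrt{\frac pN}=\frac{20C}\kappa\,\frac p{\sqrt N}\,\ell^3\le\eps\ell^3 .
\]
This is (H4), and the proof is complete.
\end{proof}

For a fixed number of patterns the assignment can be explicit. With $p=4$, take
\[
\omega_i=\tfrac14\,\omega_1\,(\xi_i^1+\xi_i^3)(\xi_i^2+\xi_i^4),
\]
where $\omega_1$ denotes the width, as in Ref.~\cite{ysy}. These frequencies have the three-valued distribution of that work with $C_0=3/4$. Let $W$ be the adjacency matrix of the cycle $1,2,3,4$, and let $\ell^3=\omega_1/4$ be small. After the mean frequency is subtracted, the law of large numbers gives (H1)--(H4) with probability tending to one as $N\to\infty$. The network then recalls $1,2,3,4,1,\dots$ or the reverse sequence, according to the cue, at intervals close to $2\pi/\omega_1$.

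\paragraph{More general assignments.}
The reduced equation \eqref{reduced} also restricts the itineraries that other assignments can produce. Fix $p$. Let the pairs $(\xi_i,\hat\omega_i)$ be independent and identically distributed, with $\xi_i$ uniform on $\{\pm1\}^p$ and $|\hat\omega_i|\le1$. Their joint law is otherwise arbitrary. Put $\omega_i=g\hat\omega_i$, and $W_{\mu\nu}=\EE[\hat\omega_i\xi_i^\mu\xi_i^\nu]$ for $\mu\ne\nu$.

\begin{theorem}\label{rule}
Suppose that the numbers $|W_{\mu\nu}|$, $\mu<\nu$, are nonzero and distinct. For every sufficiently small fixed $g>0$, the following holds with probability tending to one as $N\to\infty$. For any $\mu_0\neq\mu_1$, the solution with
\[
x(0)=\big(\xi^{\mu_0}+i\operatorname{sgn}(W_{\mu_0\mu_1})\,\xi^{\mu_1}\big)/\sqrt2
\]
has a finite or infinite itinerary $\mu_0,\mu_1,\dots$ that obeys this rule. Suppose that it arrives at $\nu$ from $\mu$, and let $\lambda$ maximize $|W_{\nu\lambda}|$ over $\lambda\notin\{\mu,\nu\}$. Then the next pattern, if there is one, is $\lambda$ or $\mu$, and it can be $\mu$ only if $|W_{\nu\mu}|>|W_{\nu\lambda}|$.

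In particular, each pattern $\nu$ has at most two different successors along the itinerary. They correspond to the two entries of largest modulus in row $\nu$ of $W$.
\end{theorem}

\begin{proof}
Subtract the mean frequency and put $\ell^3=g$. For any given $\eps$ and small $g$, condition (H1) holds. So does the second part of (H3), since $|Y|\le\sqrt p\le\eps/\ell$. The remaining conditions hold with probability tending to one, by the law of large numbers.

Replacing a pattern by its negative leaves $J$ unchanged and reverses the sign of one row and column of $W$. We may therefore assume that $W_{\mu\nu}>0$ on the arc being traversed, and that all off-diagonal entries of row $\nu$ are positive on arrival. It remains to analyze \eqref{reduced} with the initial condition \eqref{arrive}.

Consider first the exact equation $y'=\Phi(y)$ for $0\le\tau\le1$. With $n=|y-y_\mu e_\mu|$, we have $n'\le C-y_\mu^2n$ and $|y_\mu'|\le C+|y_\mu|n^2$. While $y_\mu\in[-2R,-R/2]$, these give $n\le e^{-R^2\tau/4}+C/R^2$, and $y_\mu$ moves by at most $C$. For large $R$ it therefore stays in that interval. For $\gamma\notin\{\mu,\nu,\lambda\}$,
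\[
(y_\lambda-y_\gamma)'=W_{\nu\lambda}-W_{\nu\gamma}-\big[|y|^2-y_\lambda^2-y_\lambda y_\gamma-y_\gamma^2\big](y_\lambda-y_\gamma),
\]
and the bracket lies between $R^2/5$ and $5R^2$. At $\tau=1$ we obtain
\[
y_\lambda-y_\gamma\ge c/R^2-2e^{-R^2/5}>0 .
\]
Thus $y_\lambda$ strictly exceeds every $y_\gamma$ with $\gamma\neq\lambda,\nu$, including $y_\mu$, and all coordinates exceed $-2R$. The margins do not depend on $\eps$. By Gronwall's inequality, the same is true of the actual amplitudes at $\tau=1$, and $|y|\le M/2$ up to that time if $M$ is large.

For $\tau\ge1$ the error in \eqref{reduced} is at most $2C_M\eps$. If $W_{\nu\lambda}>W_{\nu\gamma}$, then $y_\lambda-y_\gamma$ has positive derivative wherever it vanishes, so it stays positive. A negative coordinate always increases, so all coordinates stay above $-2R$.

If $|y|$ never reaches $M$, the network recalls $\xi^\nu$ forever. Otherwise consider
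\[
U=|y|^4-\sum_\gamma y_\gamma^4,\qquad \Phi=W_{\nu\,\cdot}-\tfrac14\nabla U .
\]
Let $\gamma$ now index a coordinate of largest modulus, and put $n=|y-y_\gamma e_\gamma|$. Every other coordinate has square at most $|y|^2/2$. Hence
\[
|y|^2n^2\le U\le2|y|^2n^2,\qquad|\tfrac14\nabla U|^2\ge\tfrac14|y|^4n^2\ge\tfrac18|y|^2U .
\]
It follows that $U'\le C-|y|^2U/4$ and $|y|'\le C$ for $\tau\ge1$. Just before first reaching $M$, the norm $|y|$ spends a time at least $cM$ in $[M/2,M]$. When it reaches $M$ we therefore have
\[
U\le M^4e^{-cM^3}+C/M^2\le\eta^4,
\]
if $M$ is large. Then $|y|n\le\eta^2$ and $|y_\gamma|>2R$. So $y_\gamma$ is positive, and \eqref{depart} holds with $\gamma$ in place of $\lambda$. The next pattern is $\gamma$. By the ordering just proved, either $\gamma=\lambda$, or $\gamma=\mu$ and $W_{\nu\mu}>W_{\nu\lambda}$.
\end{proof}

We finally return to the extensive loading $p=\alpha N$ considered in Ref.~\cite{ysy}.

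\begin{corollary}
Fix $K\ge3$, a number of steps $n$, and $0<\omega_*\le c_1K^{-1/4}$. There is $\alpha_0>0$, depending only on these numbers, $\kappa$ and $\delta$, such that the following holds for $K\le p\le\alpha_0N$ and any symmetric list of width $\omega_*$ satisfying \eqref{list}. Let $\mu_0,\mu_1,\dots$ run cyclically through $1,\dots,K$. With probability at least $1-2\delta$, some assignment of the list makes the solution with cue \eqref{cue} satisfy $|m^{\mu_k}(t_k)|\ge1-2\delta$ at times $t_1<\dots<t_n$.
\end{corollary}

\begin{proof}
For small $\alpha_0$, the size $N\ge K/\alpha_0$ is large enough for Theorem~\ref{main} to apply to the couplings $J^0$ built from the first $K$ patterns. Use the resulting assignment and times $t_k$, and let $\phi^0$ be the resulting solution, with $x^0=e^{i\phi^0}$. These are independent of the other patterns. Hence the quantity $b(t)\ge0$ given by $b(t)^2=\sum_{\mu>K}|\av{\xi^\mu x^0(t)}|^2$ has conditional second moment at most $\alpha_0$.

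With probability at least $1-\delta/2$, the operator norm of $\Xi$ is at most $2$. On this event, using $\|J^0x^0\|_\infty\le K$ and subtracting the two equations of motion, we get
\[
\frac d{dt}\|\phi-\phi^0\|\le(4+K)\|\phi-\phi^0\|+2b(t).
\]
The time $t_n\le2nT$ is bounded independently of $N$. For small $\alpha_0$, the inequalities of Gronwall and Markov give $\|\phi-\phi^0\|\le\delta$ up to $t_n$, outside a further event of probability $\delta/2$. The overlaps of the two solutions then differ by at most $\delta$.
\end{proof}

\section{Summary and Discussions}

We have examined how the behavior of the Hebbian oscillator network depends on the assignment of a given list of native frequencies. In the range of Theorem~\ref{main}, \emph{the couplings store the patterns, the assignment of frequencies stores their order, and the cue selects the sequence and its direction.} The order can be changed to any other cyclic order without altering a coupling or the frequency distribution. The direction is not stored in any parameter, since both $J$ and $G$ are symmetric. It is carried through each pattern by the inequality $y_\mu<y_\lambda$, which the flow \eqref{order} preserves.

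These states are of a different kind from the retrieval states of Ref.~\cite{ysy}, where a neuron with $|h_i|>|\omega_i|$ belongs to the synchronized group. Here that inequality holds for every neuron at all times. Between two recalls, however, neuron $i$ advances by $\frac\pi2\xi_i^{\mu_k}\xi_i^{\mu_{k+1}}$, apart from a common rotation and the telescoping term $u_i(t_{k+1})-u_i(t_k)$. Two neurons with different values of $\sum_k\xi_i^{\mu_k}\xi_i^{\mu_{k+1}}$ around the cycle therefore drift apart without bound. \emph{Every neuron satisfies the locking condition at all times, and yet the network is not synchronized in frequency.} This winding is what allows the native frequencies to sustain the motion.

The results have several limits. They concern weak frequency spreads, and say nothing about the large-$\omega_1$ regime of Ref.~\cite{ysy}. The arcs exist because the patterns are binary, so the proof does not extend to patterns with three or more phase values. The cue must lie close to an arc, and we have obtained autonomous switching, not the segmentation of an external input. Theorem~\ref{rule} shows that, for a fixed number of patterns, weak generic frequencies cannot produce arbitrary sequences with repeated patterns from such cues.

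We have not proved that $\sqrt N$ is the largest possible order of $p$. That scale enters the construction because $N$ frequencies are used to set the $p(p-1)/2$ entries of $G$, and because \eqref{span} is used to keep every single phase from slipping. At extensive loading the corollary covers only finitely many steps. Whether recall can continue forever in that regime remains open.

\end{document}
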